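# Line Search and Barzilai–Borwein Steps as Regularizers: Comparison with Gradient Flow and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that early-stopped gradient descent (GD) on least squares remains minimax optimal when its step-sizes are computed from the data. The result covers exact line search, any Armijo line search, and the non-monotone Barzilai–Borwein (BB) steps. These rules can exceed the stability limit $2/L$ by an arbitrary factor, so the theory of spectral regularization does not apply to them. Our main tool is a comparison theorem: on every instance, the smallest gradient seen before the step-sizes sum to $T$ is at most a constant times the gradient of the gradient flow at time $cT$. The constants do not depend on the data, dimension or condition number, and $c=1$ for exact line search and BB. We deduce optimal rates without saturation for kernel regression, order-optimality of the discrepancy principle, and a dimension-free $O(1/k)$ rate for the best BB iterate.

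## 1 Introduction

The statistical theory of early stopping usually assumes that step-sizes are fixed in advance and smaller than $2/L$, where $L$ is the largest eigenvalue of the Hessian. On a least-squares problem, $k$ steps of GD then multiply the residual at eigenvalue $\lambda$ by

$$p_k(\lambda)=\prod_{i<k}(1-\eta_i\lambda). \tag{1}$$

This filter is bounded by one, decays in $k$, and does not depend on the labels. These three facts lead to a bias–variance decomposition and to minimax rates (Yao et al., 2007; Raskutti et al., 2014; Blanchard and Mücke, 2018).

All three can fail when the step-size is chosen by a line search or by the rule of Barzilai and Borwein (1988). The filter now depends on the noise, and one long step can make it arbitrarily large. With BB steps, even the training loss can jump by an arbitrary factor. Ascher et al. (2009) and Cornelio et al. (2013) investigated numerically whether such methods keep the regularizing effect of GD. To our knowledge, it has remained open whether BB attains optimal rates under either deterministic or random noise. For kernel regression, we know of no such result even for exact line search.

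We answer these questions positively. Progress is measured by the *elapsed time* $t_k=\sum_{i<k}\eta_i$, and in place of a bound on $p_k$ we prove

$$\min_{k:\;t_k<T}\|\nabla f(x_k)\|\le C\,\|\nabla f(z(cT))\|\qquad\text{for all }T>0, \tag{2}$$

where $z$ is the gradient flow on the same data. Our contributions are the following.

**Comparison with gradient flow.** Inequality (2) holds whenever each step-size is at most $\theta<2$ times the inverse curvature along some recent gradient. The threshold $2$ is sharp.

**Minimax rates.** Every such rule attains the optimal rates for kernel regression under the standard source and capacity conditions. One high-probability event serves all rules at once.

**The discrepancy principle.** Stopping when the residual falls below $\tau$ times the noise level is order-optimal for every $\tau>1$ and every Hölder source condition. The Polyak step-size has the same property for large enough $\tau$.

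**A separation.** Minimax optimality cannot be improved to optimality on each instance. We give a problem where a fixed step-size has prediction error $O(1/n)$, while every iterate of exact line search has error $\Omega(1/\sqrt n)$.

### 1.1 Additional Related Work

Optimal rates for linear spectral methods are well understood (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018; Lin et al., 2020). The main non-linear method with a comparable theory is conjugate gradients. It was analyzed by Nemirovskii (1986) for deterministic noise, and by Blanchard and Krämer (2016) and Hucker and Reiß (2024) for random noise. Those proofs use orthogonality of the residual polynomials, which (1) lacks. We borrow from them the device of splitting the spectrum near $1/|p_k'(0)|$, which here equals $1/t_k$.

Exact line search has a long history in deterministic inverse problems (Neubauer and Scherzer, 1995; Gilyazov and Gol'dman, 2000), and we claim no priority for that special case of Theorem 4.2. Eicke et al. (1990) show that it cannot be turned into a regularization method by fixing the number of iterations in advance. Our results show that fixing the elapsed time does work.

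Convergence of BB on quadratics is due to Raydan (1993), and Friedlander et al. (1999) allow longer delays. Linear rates were proved by Dai and Liao (2002), Azmi and Kunisch (2020), and Li and Sun (2021). These rates require strong convexity and have leading constants that depend on the spectrum, so they give no information on ill-posed problems. Like these authors, we use the link between a Rayleigh quotient and the location of the gradient's spectral mass.

Finally, Mishkin et al. (2024) call a step-size *adapted* if it is less than twice the inverse directional smoothness along the step. They bound the sub-optimality of GD on convex functions in terms of $\sum_i\eta_i$. Our assumption is a delayed version of their condition.

## 2 Adapted Step-Sizes

Let $A$ be a bounded linear map between real Hilbert spaces, and set

$$f(x)=\tfrac12\|Ax-y\|^2,\qquad H=A^*A,\qquad L=\|H\|.$$

GD starts at $x_0=0$ and takes steps $x_{k+1}=x_k-\eta_kg_k$, where $g_k=\nabla f(x_k)$ and $\eta_k>0$. We assume throughout that $t_k\to\infty$. If some $g_k$ vanishes, we use the step-size $1$ from then on.

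The gradients and the residuals $r_k=Ax_k-y$ satisfy

$$g_{k+1}=(I-\eta_kH)g_k,\qquad r_{k+1}=(I-\eta_kAA^*)r_k.$$

The gradient flow solves $\dot z=-\nabla f(z)$ with $z(0)=0$. Its gradient is $g(t)=e^{-tH}g_0$.

The curvature of $f$ along step $k$, or directional smoothness, is $M_k=\langle g_k,Hg_k\rangle/\|g_k\|^2$. It determines the progress of that step exactly:

$$f(x_{k+1})=f(x_k)-\eta_k\left(1-\tfrac12\eta_kM_k\right)\|g_k\|^2. \tag{3}$$

**Definition 2.1.** Let $\theta\in(0,2)$ and let $m\ge0$ be an integer. The step-sizes are *$(\theta,m)$-adapted to* a sequence $\{v_k\}$ if for every $k$ there is an index $j=j(k)$ with $\max\{0,k-m\}\le j\le k$ and

$$\eta_k\langle v_j,Hv_j\rangle\le\theta\|v_j\|^2. \tag{4}$$

When $v_k=g_k$, the condition reads $\eta_kM_j\le\theta$, and we simply call the step-sizes *$(\theta,m)$-adapted*.

The step-sizes may otherwise depend on the data in any way. The following examples are checked using (3) and Cauchy–Schwarz. Delayed rules are started with an adapted step, such as $1/M_0$ or $1/L$.

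| Rule | Step-size | $(\theta,m)$ |
|---|---|---|
| Exact line search | $\eta_k=1/M_k$ | $(1,0)$ |
| Armijo condition, parameter $a\in(0,1)$ | $\eta_k\le2(1-a)/M_k$ | $(2-2a,0)$ |
| Long BB step | $\eta_k=1/M_{k-1}$ | $(1,1)$ |
| Short BB step | $\eta_k=\langle g_{k-1},Hg_{k-1}\rangle/\lVert Hg_{k-1}\rVert^2$ | $(1,1)$ |
| AdGD (Malitsky and Mishchenko, 2020) | $\eta_k\le\lVert g_{k-1}\rVert/(2\lVert Hg_{k-1}\rVert)$ | $(1,1)$ |
| Retarded steps (Friedlander et al., 1999) | $\eta_k=1/M_{j(k)}$ | $(1,m)$ |

Switching between these rules, or shortening their steps by a safeguard, preserves the condition.

## 3 Comparison with Gradient Flow

We begin with rules that have no delay, for which the constants are explicit. All proofs appear in the appendices.

**Proposition 3.1.** *If the step-sizes are $(\theta,0)$-adapted and $c=1-\theta/2$, then $f(x_k)\le f(z(ct_k))$ for every $k$.*

With a delay, nothing like this holds for every iterate. Take $H=\mathrm{diag}(\lambda,1)$ and $g_0=(1,\sqrt\lambda)$ with $\lambda$ small. The long BB rule, started with exact line search, has $\eta_0=\eta_1=(1+\lambda)/(2\lambda)$. Then $\|g_2\|$ is of order $\lambda^{-3/2}$, although $\|g_0\|\approx1$. Our main result shows that such spikes never make the best iterate fall behind the flow.

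**Theorem 3.2.** *For all $\theta\in(0,2)$ and $m\ge0$ there are constants $c\in(0,1]$ and $C\ge1$, depending only on $(\theta,m)$, with the following property. Let $H$ be any bounded, self-adjoint, positive semi-definite operator, and let $v_{k+1}=(I-\eta_kH)v_k$. If the step-sizes are $(\theta,m)$-adapted to $\{v_k\}$, then*

$$\min_{k:\;t_k<T}\|v_k\|\le C\,\|e^{-cTH}v_0\|\qquad\text{for all }T>0.$$

*If $\theta\le1$, one can take $c=1$.*

Taking $v_k=g_k$ gives (2). The theorem is sharp in three respects.

- It fails at $\theta=2$, since the steps $\eta_k=2/M_k$ keep $f$ constant by (3).
- It fails for unbounded delay, since reusing $1/M_0$ forever diverges in the example above.
- It fails for $c>1$. Let $H=\mathrm{diag}(\mu,L)$ and $g_0=(1,1)$. Exact line search takes the constant step $2/(L+\mu)$ and contracts $\|g_k\|$ by $(L-\mu)/(L+\mu)$. The decay rate per unit time tends to $\mu$ as $L\to\infty$, which is the rate of the flow.

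The theorem already has consequences for optimization.

**Corollary 3.3.** *Suppose $f$ has a minimizer $x^*$. Run GD with any sequence of long and short BB steps, starting from $\eta_0\in[1/L,1/M_0]$. With the absolute constant $C=C(1,1)$,*

$$\min_{k<N}f(x_k)-f(x^*)\le\frac{C^2L\|x^*\|^2}{N},\qquad \min_{k<N}\|g_k\|\le\frac{CL\|x^*\|}{N}.$$

*If $H\succeq\mu I$, then also $\min_{k<N}\|g_k\|\le Ce^{-N\mu/L}\|g_0\|$.*

### 3.1 From Gradients to Iterates

A small gradient shows that GD has fit the large eigenvalues. A bound on the elapsed time shows that it has not overfit the small ones. We therefore study the estimator

$$\hat x_T\in\arg\min\{f(x_k):t_k<T\}.$$

When $m=0$, one can take the last iterate before time $T$. We measure errors in the norm

$$\|v\|_T^2=\|Av\|^2+\|v\|^2/T.$$

**Proposition 3.4.** *Let the step-sizes be $(\theta,m)$-adapted, take $c,C$ from Theorem 3.2, and put $C_1=4C^2+78$. For all $T>0$,*

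$$\|\hat x_T-z(cT)\|_T^2\le C_1T\,\|g(cT)\|^2. \tag{5}$$

*If $m=0$, then (5) also holds for every iterate $x_k$ with $k\ge1$, using $T=t_k$, $c=1-\theta/2$ and $C_1=82$.*

This gives a bias–variance inequality, even though $\hat x_T$ is non-linear in $y$.

**Corollary 3.5.** *There is a constant $C_2=C_2(\theta,m)$ such that, for all $(\theta,m)$-adapted step-sizes, all $T>0$ and all vectors $w$,*

$$\|\hat x_T-w\|_T\le C_2\left(T^{-1/2}\|e^{-cTH/2}w\|+\|(H+I/T)^{-1/2}\nabla f(w)\|\right). \tag{6}$$

The right-hand side does not involve the step-sizes. The exponential in its first term is what prevents saturation.

## 4 Early Stopping

### 4.1 Kernel Regression

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. copies of $(X,Y)$, with regression function $F(X)=\mathbb E[Y\mid X]$ and $\mathrm{Var}(Y\mid X)\le\sigma^2$. Let $\phi$ be a feature map into a separable Hilbert space with $\|\phi(X)\|\le1$. GD is run on

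$$f(x)=\frac1{2n}\sum_{i=1}^n\left(\langle x,\phi(X_i)\rangle-Y_i\right)^2.$$

Write $Sx=\langle x,\phi(\cdot)\rangle\in L^2(P_X)$ and $\Sigma=S^*S$. We impose the usual source and capacity conditions,

$$F=(SS^*)^\alpha h\ \text{ with }\|h\|_{L^2}\le R,\qquad \mathrm{tr}\,\Sigma(\Sigma+\lambda I)^{-1}\le Q\lambda^{-\beta}\ \text{ for }\lambda\in(0,1], \tag{7}$$

where $\alpha>0$ and $\beta\in(0,1]$. If $\alpha\ge1/2$, then $F=Sx^\dagger$ for a vector $x^\dagger$ of least norm. If $\alpha<1/2$, the model may be misspecified.

**Theorem 4.1.** *Assume (7) with $2\alpha+\beta>1$. Let $T=n^{1/(2\alpha+\beta)}$ and $\varepsilon\in(0,1)$. There are constants $C_3$ and $n_0$, depending only on $(\theta,m,\alpha,\beta,R,Q,\sigma,\varepsilon)$, such that for $n\ge n_0$ the following holds with probability at least $1-\varepsilon$. For every $(\theta,m)$-adapted step-size sequence,*

$$\|S\hat x_T-F\|_{L^2}^2\le C_3\,n^{-\frac{2\alpha}{2\alpha+\beta}}.$$

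*If $\alpha\ge1/2$, then also*

$$\|\hat x_T-x^\dagger\|^2\le C_3\,n^{-\frac{2\alpha-1}{2\alpha+\beta}}.$$

These are the minimax rates when the eigenvalues of $\Sigma$ are of order $i^{-1/\beta}$ with $\beta<1$ (Caponnetto and De Vito, 2007; Blanchard and Mücke, 2018; Fischer and Steinwart, 2020). The range $2\alpha+\beta>1$ is the one that Lin et al. (2020) obtain for linear spectral methods.

Exact line search and BB have $\eta_k\ge1/L$. They therefore reach time $T$ within $\lceil LT\rceil$ iterations, without any knowledge of $L$.

### 4.2 The Discrepancy Principle

The horizon in Theorem 4.1 depends on the smoothness $\alpha$. When the noise is bounded in norm, this dependence can be removed. Suppose $\|y-Ax^\dagger\|\le\delta$ with $\delta>0$, and let $k_\delta$ be the first index with $\|r_k\|\le\tau\delta$.

**Theorem 4.2.** *Assume one of the following.*

*(a) The step-sizes are $(\theta,m)$-adapted and $\tau>1$.*

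*(b) The step-sizes follow Polyak's rule $\eta_k=\gamma f(x_k)/\|g_k\|^2$ with $\gamma\in(0,4)$, and $\tau$ exceeds the constant $C(\gamma/2,0)$ of Theorem 3.2.*

*Then $k_\delta$ is finite and*

$$\|x_{k_\delta}-x^\dagger\|\le C_4\inf_{T>0}\left(\|e^{-TH}x^\dagger\|+\delta\sqrt T\right), \tag{8}$$

*where $C_4$ depends only on $\tau$ and on $(\theta,m)$ or $\gamma$.*

The infimum in (8) is the standard error bound for gradient flow, stopped by an oracle that knows $x^\dagger$. It tends to zero with $\delta$ whenever $x^\dagger\perp\ker A$, so all of these rules are regularization methods.

If $x^\dagger=H^\nu u$ with $\|u\|\le R$, then $\|e^{-TH}x^\dagger\|\le R(\nu/T)^\nu$. Taking $T=(R/\delta)^{2/(2\nu+1)}$ in (8) gives

$$\|x_{k_\delta}-x^\dagger\|=O\left(R^{\frac1{2\nu+1}}\delta^{\frac{2\nu}{2\nu+1}}\right)\qquad\text{for every }\nu>0.$$

This is the optimal order for ill-posed problems (Engl et al., 1996, Chapter 3).

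### 4.3 Limits of the Comparison

In the parameter norm, our comparison holds instance by instance. Indeed, $z(cT)-z(cT/2)=-\int_{cT/2}^{cT}e^{-tH}g_0\,dt$ has norm at least $\frac{cT}2\|g(cT)\|$. Hence (5) gives

$$\|\hat x_T-z(cT)\|\le\frac{2\sqrt{C_1}}c\,\|z(cT)-z(cT/2)\|.$$

If the flow is close to a target at both times, then so is $\hat x_T$. Prediction error behaves differently.

**Proposition 4.3.** *For each $n\ge2$ there are $A\in\mathbb R^{n\times n}$ and $x^\dagger\in\mathbb R^n$ with the following property. Let $y=Ax^\dagger+\xi$ with $\xi\sim N(0,I/n)$. One step of size $1/L$ achieves $\mathbb E\|A(x_1-x^\dagger)\|^2\le2/n$. With probability tending to one as $n\to\infty$, exact line search satisfies*

$$\inf_{k\ge0}\|A(x_k-x^\dagger)\|^2\ge\frac1{25\sqrt n}.$$

In this example, noise in many weak directions lengthens the steps. The long steps keep the error in the one strong direction from decaying.

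## 5 Conclusion

On least squares, GD keeps pace with gradient flow whenever its step-sizes are adapted to a recently observed curvature. As a result, line searches and BB steps attain the optimal worst-case rates of early stopping, although they can lose to a fixed step-size on individual problems.

Our analysis is limited to quadratic objectives and full gradients. The constant $C$ produced by the proof of Theorem 3.2 is very large, and we have not tried to optimize it. Finding its best value for BB remains open.

## A Proofs for Section 3

We write $P_\lambda$ for the spectral projection of $H$ onto $[0,\lambda]$. The spectral measure of a vector $v$ gives mass $\|P_\lambda v\|^2$ to $[0,\lambda]$.

### Proof of Proposition 3.1

Fix $N$ and define $W_k=\|e^{-c(t_N-t_k)AA^*}r_k\|^2$ for $k\le N$. Then $W_0=2f(z(ct_N))$ and $W_N=2f(x_N)$, so it suffices to show that $W_k$ is non-increasing.

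Let $\pi_k$ be the spectral measure of $r_k$ with respect to $AA^*$, and let $\psi(u)=(1-u)^2-e^{-2cu}$. For $k<N$,

$$W_{k+1}-W_k=\int w(\lambda)\,\psi(\eta_k\lambda)\,d\pi_k(\lambda),\qquad w(\lambda)=e^{-2c\lambda(t_N-t_{k+1})}.$$

The function $\psi$ is non-positive on $[0,1]$ and increases to infinity on $[1,\infty)$. Hence there is $u_0$ with $\psi\le0$ on $[0,u_0]$ and $\psi\ge0$ afterwards. Since $w$ is non-increasing,

$$w(\lambda)\psi(\eta_k\lambda)\le w(u_0/\eta_k)\,\psi(\eta_k\lambda)\qquad\text{for all }\lambda\ge0.$$

Finally, $e^{-2cu}\ge1-2cu$ gives $\psi(u)\le u^2-\theta u$. Therefore

$$\int\psi(\eta_k\lambda)\,d\pi_k\le\eta_k^2\langle g_k,Hg_k\rangle-\theta\eta_k\|g_k\|^2\le0.\qquad\square$$

### Proof of Theorem 3.2

We track the vector obtained by running the flow from $v_k$ for the remaining time. A step can increase its norm only through eigenvalues that are large compared with $1/\eta_k$. We show that, unless the conclusion already holds, this increase is outweighed by a decrease at smaller eigenvalues.

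**Constants.** Increasing $\theta$ weakens (4), so assume $\theta\ge1$. Choose $b\in(\theta,2)$ and $c\in(0,1]$ with $(b-1)e^{cb}<1$. For $\theta=1$, we can take $b=5/4$ and $c=1$.

On $[0,1]$ we have $(1-u)^2e^{2cu}\le e^{-u^2}\le1-u^2/2$. On $[1,b]$ the left side is at most $(b-1)^2e^{2cb}<1$. So there is $\kappa>0$ with

$$(1-u)^2e^{2cu}\le1-\kappa u^2\qquad\text{for }u\in[0,b]. \tag{9}$$

Put

$$a=\frac{\theta+b}2,\qquad\omega=\frac12\left(1-\frac\theta a\right),\qquad\ell=\min\left\{\frac12,\,b-1\right\},$$

and define $q\in(0,1)$ by

$$(1+c)q^{m+1}-1=\frac{c(a+b)}{2b}. \tag{10}$$

Choose $Z\ge\max\{4,\ 2q^{-m}/(1-q)\}$ so large that

$$(m+1)\rho^2e^{-c(b-a)\rho}\le\kappa\omega\ell^{2m}\qquad\text{for all }\rho\ge Z/2. \tag{11}$$

Set $C=e^Z/\sqrt\omega$. All of these constants depend only on $(\theta,m)$.

**The potential.** Let $s_k=T-t_k$ and $u_k=e^{-cs_kH}v_k$. Then $u_{k+1}=e^{c\eta_kH}(I-\eta_kH)u_k$. Define

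$$D_k=\kappa\eta_k^2\|HP_{b/\eta_k}u_k\|^2,\qquad E_k=\|(I-P_{b/\eta_k})u_{k+1}\|^2.$$

Applying (9) on the range of $P_{b/\eta_k}$ gives

$$\|u_{k+1}\|^2\le\|u_k\|^2-D_k+E_k. \tag{12}$$

Let $K$ satisfy $t_K<T\le t_{K+1}$. Suppose, for a contradiction, that $\|v_k\|>C\|u_0\|$ for all $k\le K$. We prove by induction on $k=0,\dots,K$ that

$$\text{(i)}\quad s_{k+1}\ge qs_k,\qquad\qquad\text{(ii)}\quad E_k\le\frac1{m+1}\sum_{i=j(k)}^kD_i.$$

Claim (i) at $k=K$ gives $s_{K+1}>0$, contradicting the choice of $K$.

Fix $k\le K$, assume both claims for all smaller indices, and write $j=j(k)$. Each $D_i$ appears in at most $m+1$ of the sums in (ii). Summing (12) over the indices below $j$ therefore gives $\|u_j\|\le\|u_0\|$.

**Step 1: locating the mass of $v_j$.** At the low end of the spectrum,

$$\|P_{Z/s_j}v_j\|^2\le e^{2Z}\|u_j\|^2\le e^{2Z}\|u_0\|^2<\omega\|v_j\|^2.$$

At the high end, Markov's inequality and (4) give

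$$\|(I-P_{a/\eta_k})v_j\|^2\le\frac{\eta_k}a\langle v_j,Hv_j\rangle\le(1-2\omega)\|v_j\|^2.$$

So the spectral measure of $v_j$ gives mass at least $\omega\|v_j\|^2>0$ to the interval

$$J=(Z/s_j,\ a/\eta_k].$$

In particular, $J$ is non-empty. Hence $\rho:=s_j/\eta_k>Z/a>Z/2$.

**Step 2: proof of (i).** The induction hypothesis gives $s_j\le q^{-m}s_k$. Therefore

$$\eta_k<\frac{2s_j}Z\le\frac{2q^{-m}}Z\,s_k\le(1-q)s_k.$$

This proves (i). It also follows that $s_{k+1}\ge q^{m+1}s_j$.

**Step 3: an upper bound on $E_k$.** Let $\lambda>b/\eta_k$, so that $\lambda s_j>b\rho$. Since $|1-u|\le e^u$ for $u\ge0$, the spectral multiplier taking $v_j$ to $u_{k+1}$ has absolute value

$$e^{-c\lambda s_{k+1}}\prod_{i=j}^k|1-\eta_i\lambda|\le e^{-\lambda\left((1+c)s_{k+1}-s_j\right)}\le e^{-c(a+b)\rho/2}.$$

The last inequality uses Step 2 and (10). Thus

$$E_k\le e^{-c(a+b)\rho}\|v_j\|^2. \tag{13}$$

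**Step 4: a lower bound on the $D_i$.** Let $\lambda\in J$. Let $i$ be the first index in $\{j,\dots,k\}$ with $\eta_i\lambda\in[1/2,b]$, and let $i=k$ if there is none. Since $Z/\rho<\eta_k\lambda\le a$ and $\rho\ge2$, in both cases

$$1/\rho\le\eta_i\lambda\le b.$$

For $j\le l<i$, the number $\eta_l\lambda$ lies outside $[1/2,b]$, so $|1-\eta_l\lambda|\ge\ell$. Also $\lambda s_i\le\lambda s_j\le a\rho$. The multiplier taking $v_j$ to $u_i$ therefore has absolute value at least $\ell^me^{-ca\rho}$ at $\lambda$.

Now write $D_j+\dots+D_k$ as an integral against the spectral measure of $v_j$. The integrand is non-negative. On $J$, the term with the index just chosen is at least $\kappa\rho^{-2}\ell^{2m}e^{-2ca\rho}$. By Step 1,

$$\sum_{i=j}^kD_i\ge\kappa\omega\ell^{2m}\rho^{-2}e^{-2ca\rho}\|v_j\|^2. \tag{14}$$

Combining (11), (13) and (14) proves (ii) and completes the induction. $\square$

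### Proof of Corollary 3.3

The step-sizes are $(1,1)$-adapted and at least $1/L$. Theorem 3.2 with $T=t_N\ge N/L$ gives

$$\min_{k<N}\|g_k\|\le C\|e^{-NH/L}g_0\|.$$

This proves the last claim. The sublinear gradient bound follows from $g_0=-Hx^*$ and $\lambda e^{-N\lambda/L}\le L/N$.

For function values, take $v_k=H^{1/2}(x_k-x^*)$. Then $\|v_k\|^2=2(f(x_k)-f(x^*))$ and $g_k=H^{1/2}v_k$. Cauchy–Schwarz gives $\langle v_k,Hv_k\rangle\le M_k\|v_k\|^2$, so the step-sizes are also $(1,1)$-adapted to $\{v_k\}$. Theorem 3.2 yields

$$\min_{k<N}\|v_k\|^2\le C^2\|H^{1/2}e^{-NH/L}x^*\|^2\le C^2L\|x^*\|^2/N.\qquad\square$$

### Proof of Proposition 3.4

Put $P=P_{1/T}$ and $G=\|g(cT)\|$, and note that $\|Pg_0\|\le eG$. The operator $H$ is invertible on the range of $I-P$. Completing the square there gives $f=f_{\rm lo}+\frac12f_{\rm hi}+\text{const}$, where

$$f_{\rm lo}(x)=\langle g_0,Px\rangle+\tfrac12\langle Px,HPx\rangle,\qquad f_{\rm hi}(x)=\|H^{-1/2}(I-P)\nabla f(x)\|^2\le T\|\nabla f(x)\|^2.$$

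*Small eigenvalues.* We have $x_k=-q_k(H)g_0$ with $q_k(\lambda)=(1-p_k(\lambda))/\lambda$. If $t_k\le T$ and $\lambda\le1/T$, every factor in (1) lies in $[0,1]$. Hence

$$0\le p_k(\lambda)\le1,\qquad0\le q_k(\lambda)\le T. \tag{15}$$

Likewise, $z(cT)=-\bar q(H)g_0$ with $\bar q(\lambda)=(1-e^{-cT\lambda})/\lambda\in[0,T]$. It follows that

$$\|P(\hat x_T-z(cT))\|_T^2\le\frac2T\,T^2\|Pg_0\|^2\le2e^2TG^2. \tag{16}$$

For any of these filters $q$, the value $f_{\rm lo}(-q(H)g_0)$ is the integral of $-q(1-\lambda q/2)$ against the spectral measure of $Pg_0$. It therefore lies in $[-e^2TG^2,0]$.

*Large eigenvalues.* Theorem 3.2 gives an iterate $x'$ before time $T$ with $\|\nabla f(x')\|\le CG$. Since $f(\hat x_T)\le f(x')$,

$$f_{\rm hi}(\hat x_T)\le f_{\rm hi}(x')+2\left(f_{\rm lo}(x')-f_{\rm lo}(\hat x_T)\right)\le(C^2+2e^2)TG^2.$$

On the range of $I-P$ we have $H+I/T\preceq2H$. Using $H(\hat x_T-z(cT))=\nabla f(\hat x_T)-g(cT)$, we obtain

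$$\|(I-P)(\hat x_T-z(cT))\|_T^2\le4f_{\rm hi}(\hat x_T)+4f_{\rm hi}(z(cT))\le4(C^2+2e^2+1)TG^2.$$

Adding (16) proves (5), because $10e^2+4<78$.

When $m=0$, repeat the argument with $x_k$ in place of $\hat x_T$, with $T=t_k$, and with $x'=z(cT)$. Then $\|\nabla f(x')\|=G$, and Proposition 3.1 supplies $f(x_k)\le f(x')$. $\square$

### Proof of Corollary 3.5

Let $\zeta=\nabla f(w)$, so that $g_0=\zeta-Hw$. Then

$$z(cT)-w=-e^{-cTH}w-\bar q(H)\zeta,\qquad g(cT)=-He^{-cTH}w+e^{-cTH}\zeta.$$

For $\lambda\ge0$ we have

$$(\lambda+1/T)\,\bar q(\lambda)\le2,\qquad(1+T\lambda)e^{-cT\lambda/2}\le2/c.$$

So each of $\|z(cT)-w\|_T$ and $\sqrt T\|g(cT)\|$ is at most $2/c$ times the bracket in (6). By (5) and the triangle inequality, (6) holds with $C_2=2(1+\sqrt{C_1})/c$. $\square$

## B Proofs for Section 4.1

We use the following known results.

1. *Covariance concentration* (Rudi et al., 2013, Lemma 3.6). If $\frac9n\log\frac n{\varepsilon'}\le\lambda\le\|\Sigma\|$, then $\Sigma+\lambda I\preceq2(H+\lambda I)$ with probability at least $1-\varepsilon'$. For $\lambda>\|\Sigma\|$ the same inequality is trivial.
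2. *Fractional powers* (Bhatia, 1997, Chapters V and X). Let $U,V\succeq0$ and $\nu\in(0,1]$. Then $\|U^\nu-V^\nu\|\le\|U-V\|^\nu$. Moreover, $U\preceq V$ implies $U^\nu\preceq V^\nu$.
3. *Higher powers.* If $U,V$ are compact, $0\preceq U,V\preceq I$ and $\nu>1$, then $\|U^\nu-V^\nu\|_{\rm HS}\le\nu\|U-V\|_{\rm HS}$. This follows by expanding in the two eigenbases, since $t^\nu$ is $\nu$-Lipschitz on $[0,1]$.

### Proof of Theorem 4.1

Put $\lambda=1/T$, so that $1/n=\lambda^{2\alpha+\beta}$. Write $\Sigma_\lambda=\Sigma+\lambda I$ and $H_\lambda=H+\lambda I$. The symbol $\lesssim$ hides constants depending only on the parameters listed in the theorem. Since $2\alpha+\beta>1$, the product $n\lambda$ is a positive power of $n$.

*The comparator.* If $\alpha\ge1/2$, take $w=x^\dagger$. The polar decomposition of $S$ gives $w=\Sigma^{\alpha-1/2}u$ with $\|u\|\le R$. In this case $Sw=F$ and $\mathbb E\nabla f(w)=0$.

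If $\alpha<1/2$, take $w=\Sigma_\lambda^{-1}S^*F$. Spectral calculus and (7) give

$$\|Sw-F\|_{L^2}\le R\lambda^\alpha,\qquad\|w\|\le R\lambda^{\alpha-1/2},\qquad\mathbb E\nabla f(w)=-\lambda w.$$

*Variance.* The vector $\nabla f(w)$ is an average of $n$ independent copies of $(Sw(X)-Y)\phi(X)$. We have $\|\Sigma_\lambda^{-1/2}\phi(X)\|^2\le1/\lambda$, and its mean is at most $Q\lambda^{-\beta}$. So in both cases

$$\mathbb E\|\Sigma_\lambda^{-1/2}\nabla f(w)\|^2\le R^2\lambda^{2\alpha}+\frac{\sigma^2Q\lambda^{-\beta}}n+\frac{R^2\lambda^{2\alpha}}{n\lambda}\lesssim\lambda^{2\alpha}.$$

Similarly, $\mathbb E\|H-\Sigma\|_{\rm HS}^2\le1/n$. Apply Markov's inequality twice and Fact 1 once, each at level $\varepsilon/3$. For $n\ge n_0$, with probability at least $1-\varepsilon$,

$$\Sigma_\lambda\preceq2H_\lambda,\qquad\|H_\lambda^{-1/2}\nabla f(w)\|\lesssim\lambda^\alpha,\qquad\|H-\Sigma\|_{\rm HS}\lesssim n^{-1/2}\le\lambda^\alpha. \tag{17}$$

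The middle bound uses $H_\lambda^{-1}\preceq2\Sigma_\lambda^{-1}$. This event does not involve the step-sizes, and we work on it from now on.

*Bias.* Let $\nu=\alpha-1/2$ and $\Psi=e^{-cTH/2}$. We claim that $\|\Psi w\|\lesssim\lambda^\nu$. For $\nu\le0$, this follows from the bound on $\|w\|$. For $\nu>0$, spectral calculus gives $\|\Psi H^\nu\|\le\|\Psi H_\lambda^\nu\|\lesssim\lambda^\nu$, and there are three cases.

- If $\nu\le1/2$, Fact 2 gives $\Sigma^{2\nu}\preceq(2H_\lambda)^{2\nu}$. Hence $\|H_\lambda^{-\nu}\Sigma^\nu\|\le2^\nu$.
- If $1/2<\nu\le1$, then $\alpha>1$. Fact 2 and (17) give $\|\Sigma^\nu-H^\nu\|\lesssim\lambda^{\alpha\nu}\le\lambda^\nu$.
- If $\nu>1$, Fact 3 and (17) give $\|\Sigma^\nu-H^\nu\|\lesssim\lambda^\alpha\le\lambda^\nu$.

In each case $\|\Psi\Sigma^\nu\|\lesssim\lambda^\nu$, which proves the claim.

*Conclusion.* Corollary 3.5 now gives $\|\hat x_T-w\|_T\lesssim\lambda^\alpha$ for every adapted sequence. By the first part of (17),

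$$\|S(\hat x_T-w)\|_{L^2}^2+\lambda\|\hat x_T-w\|^2\le2\|\hat x_T-w\|_T^2\lesssim\lambda^{2\alpha}.$$

Both statements follow, since $\|Sw-F\|_{L^2}\le R\lambda^\alpha$. $\square$

## C Proofs for Section 4.2

### Proof of Theorem 4.2

Fix $T>0$ and put $B=\|e^{-TH}x^\dagger\|$. Let $\tau'=(1+\tau)/2$ in case (a) and $\tau'=\tau/C$ in case (b). In both cases $\tau'>1$.

For $t>T$, the inequality $\sqrt\lambda\,e^{-\lambda(t-T)}\le(t-T)^{-1/2}$ gives

$$\|Az(t)-y\|=\|e^{-tAA^*}y\|\le\delta+\|H^{1/2}e^{-tH}x^\dagger\|\le\delta+\frac B{\sqrt{t-T}}.$$

Therefore

$$\|Az(T_1)-y\|\le\tau'\delta,\qquad\text{where }T_1=T+\frac{B^2}{(\tau'-1)^2\delta^2}. \tag{18}$$

**The stopping time.** We show that $k_\delta$ is finite and $t_{k_\delta}\le T_2:=\Lambda T_1/c$, for a constant $\Lambda\ge1$.

In case (b), we have $\eta_k\langle r_k,AA^*r_k\rangle=\eta_k\|g_k\|^2\le\frac\gamma2\|r_k\|^2$. So the step-sizes are $(\gamma/2,0)$-adapted to $\{r_k\}$ for the operator $AA^*$. Theorem 3.2 and (18) give an index with $t_k<T_1/c$ and $\|r_k\|\le C\tau'\delta=\tau\delta$. We can take $\Lambda=1$.

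In case (a), let $t>0$ and expand $f$ around $z(t)$. Applying (5) with horizon $t/c$ gives

$$f(\hat x_{t/c})\le f(z(t))+\left(\sqrt{C_1}+\frac{C_1}2\right)\frac tc\|g(t)\|^2\le f(z(t))+\frac{C_1}c\,t\|g(t)\|^2.$$

Along the flow, $\int_{T_1}^\infty\|g(t)\|^2dt\le f(z(T_1))$. So for any $\Lambda>1$, some $t\in[T_1,\Lambda T_1]$ satisfies $t\|g(t)\|^2\le f(z(T_1))/\log\Lambda$. For this $t$, monotonicity of $f(z(\cdot))$ and (18) yield

$$\|A\hat x_{t/c}-y\|^2\le\left(1+\frac{C_1}{c\log\Lambda}\right)\tau'^2\delta^2.$$

Since $\tau'<\tau$, the right side is at most $\tau^2\delta^2$ for a large enough $\Lambda=\Lambda(\theta,m,\tau)$. The point $\hat x_{t/c}$ is an iterate before time $T_2$, which proves the claim.

**The error.** Let $k=k_\delta$ and $P=P_{1/T_2}$. We have

$$x_k-x^\dagger=-p_k(H)x^\dagger+q_k(H)A^*(y-Ax^\dagger).$$

Apply (15) with horizon $T_2$. Since $T\le T_2$,

$$\|P(x_k-x^\dagger)\|\le\|Px^\dagger\|+\delta\sup_{\lambda\le1/T_2}\sqrt\lambda\,q_k(\lambda)\le eB+\delta\sqrt{T_2}.$$

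For the remaining part, the stopping rule gives

$$\|(I-P)(x_k-x^\dagger)\|\le\sqrt{T_2}\,\|A(x_k-x^\dagger)\|\le(\tau+1)\delta\sqrt{T_2}.$$

Finally,

$$\delta\sqrt{T_2}\le\sqrt{\Lambda/c}\left(\delta\sqrt T+\frac B{\tau'-1}\right).$$

Hence $\|x_k-x^\dagger\|\le C_4(B+\delta\sqrt T)$. As $T$ was arbitrary, (8) follows. $\square$

## D Proofs for Section 4.3

### Proof of Proposition 4.3

Let $\lambda=n^{-1/2}$, $A=\mathrm{diag}(1,\sqrt\lambda,\dots,\sqrt\lambda)$ and $x^\dagger=(\sqrt\lambda,0,\dots,0)$. Then $L=1$.

Let $a_k$ be the first coordinate of $y-Ax_k$. The remaining coordinates form a multiple $b_k$ of the unit vector along $(\xi_2,\dots,\xi_n)$. Thus $a_0=\sqrt\lambda+\xi_1$, $b_0=\|(\xi_2,\dots,\xi_n)\|$, and

$$\|A(x_k-x^\dagger)\|^2=(a_k-\xi_1)^2+(b_k-b_0)^2. \tag{19}$$

One step of size $1$ gives $a_1=0$ and $b_1=(1-\lambda)b_0$. The expected error is $\mathbb E[\xi_1^2+\lambda^2b_0^2]\le2/n$.

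Exact line search takes $\eta_k=(a_k^2+\lambda b_k^2)/(a_k^2+\lambda^2b_k^2)$. This gives

$$a_{k+1}=-\frac{(1-\lambda)\lambda a_kb_k^2}{a_k^2+\lambda^2b_k^2},\qquad b_{k+1}=\frac{(1-\lambda)a_k^2b_k}{a_k^2+\lambda^2b_k^2}.$$

So each step replaces the ratio $a_k^2/(\lambda b_k^2)$ by its reciprocal.

With probability tending to one, $|\xi_1|\le\sqrt\lambda/10$ and $b_0\in[0.9,1.1]$. On this event the ratio starts in $[1/2,2]$, and so it stays there.

If $b_k\le b_0/2$, the second term of (19) is at least $1/5$. Otherwise $|a_k|\ge0.45\sqrt{\lambda/2}>0.3\sqrt\lambda$, and the first term is at least $\lambda/25$. In both cases the error is at least $1/(25\sqrt n)$. $\square$
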